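# Limits of the Frozen-Coefficient Adjoint for the Total Heat Exchange Factor: Line Search Breakdown and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total heat exchange factor of a reheating furnace can be estimated from the center temperature of a slab by gradient methods. The first-optimize-then-discretize (FOTD) scheme of Yang et al. freezes the temperature-dependent diffusivity when the adjoint equation is formed. We study when the resulting gradient still gives descent, for the undiscretized one-dimensional model with a furnace hotter than the slab surface. Firstly, suppose that the diffusivity law is Lipschitz but not $C^\infty$ near a temperature that the center crosses at a nonzero rate. Then, with exact data, there are initial guesses arbitrarily close to the true factor from which every admissible step along the negative FOTD gradient increases the cost. Secondly, the relative gradient error is small for all data if the diffusivity field is close to 1 in a Gevrey norm of order 2 and radius $R>1$, and the mismatch in the boundary coefficient is small. Finally, the radius 1 cannot be lowered. For the laws $1+e^{-\gamma\sqrt{\lambda/2}}\cos\lambda\theta$ along a heating ramp, the relative error tends to zero uniformly as $\lambda\to\infty$ if $\gamma>1$. If $0<\gamma<1$, suitable data make the true and FOTD gradients tend to any two prescribed functions.

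**Keywords:** first-optimize-then-discretize; frozen adjoint; inverse heat conduction problem; line search; Gevrey class; total heat exchange factor

**MSC:** 35R30; 35K59; 65K10

## 1. Introduction

Temperature models of reheating furnaces depend on a total heat exchange factor $w(t)$, which has to be inferred from measurements. Yang et al. [1] recover it from the center temperature of a slab. They compute a gradient by an FOTD approach and use it in a hybrid conjugate gradient algorithm with a Wolfe line search. Their convergence analysis treats this gradient as exact.

However, their sensitivity equation [1, Equation (6)] omits the variation of the diffusivity with temperature. The exact adjoint of nonlinear heat conduction is classical [2], and it differs from theirs only in lower-order terms. One may therefore expect their convergence result to survive when the temperature dependence is weak. This paper tests that expectation.

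Inexact adjoints have been studied in several fields. For instance, Carter [3] proved convergence of trust region methods under a bound on the *relative* gradient error. Dwight and Brezillon [4] examined approximate adjoints numerically in aerodynamic design. Elfving and Hansen [5] gave spectral conditions for matrix iterations with an unmatched transpose, and Dong et al. [6] proposed a shift for cases in which those conditions fail. These works do not determine which material laws make a frozen adjoint a descent direction, and we know of no earlier result that does.

The closest analytical work concerns linear equations. Colton [7] introduced integral operators that transform solutions of one parabolic equation into solutions of another. Their kernels exist for suitable Gevrey coefficients [8], and Kannai [9] showed that they need not exist for smooth ones. Davron and Lissy [10] described the boundary outputs of the constant-coefficient heat equation as a Gevrey class of order 2 with a sharp radius. Section 4 uses Colton's construction, with the Fourier weight that is natural for that output problem.

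Three results are obtained. For a non-smooth law whose singular temperature is crossed by the center at a nonzero rate, the line search can fail at the first step, however weak the nonlinearity is (Theorem 1). A relative error bound of Carter's type holds under a Gevrey smallness condition (Theorem 2). The radius in that condition is optimal (Theorem 3).

Section 2 sets up the model and the two gradients. Sections 3, 4 and 5 prove the three theorems in turn, and Section 6 gives the conclusions.

## 2. Problem Formulation

### 2.1. Mathematical Model for the Slab

We use the transformed model [1, Equation (2)], with unit half-thickness and with the radiation constant absorbed into $w$:

$$
\begin{aligned}
&\theta_t=(k(\theta)\theta_y)_y\quad\text{in }Q=(0,1)\times(0,t_1),\qquad \theta(\cdot,0)=\theta_{\rm in},\\
&\theta_y(0,t)=0,\qquad k(\theta)\theta_y(1,t)=w(t)\,[u(t)^4-T(\theta(1,t))^4].
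\end{aligned}\tag{1}
$$

Here $\theta$ is the transformed temperature and $T(\theta)$ is the physical one. On a compact temperature interval, $k$ is positive and Lipschitz, and $T$ is positive and $C^1$ with $T'>0$. The initial value is Lipschitz and the furnace temperature $u$ is continuous. Both $\theta_{\rm in}$ and $T^{-1}(u)$ take values in that interval. We write $\mathcal H=L^2(0,t_1)$, with norm $\|\cdot\|$, and $W=\{w\in\mathcal H:0\le w\le M\}$ for a fixed $M>0$.

For $w\in W$, problem (1) has a unique solution that stays in the temperature interval and satisfies

$$|\theta(y,t)-\theta(y',t')|\le C\,(|y-y'|^2+|t-t'|)^{1/2},\tag{2}$$

with $C$ independent of $w$. This follows from [11] by smoothing the data. The maximum principle bounds both $\theta$ and the flux $q=k(\theta)\theta_y$, which solves $q_t=(k(\theta)q_y)_y$. The identity $\theta_t=q_y$ then gives the estimate in time.

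All solutions are extended evenly to $y<0$, and $D(y,t)=k(\theta(y,t))$. The function $U=\int^\theta k$ satisfies

$$U_t=DU_{yy},\qquad U_{yy}=\theta_t.$$

By interior Schauder estimates, $U$ lies locally in the parabolic class $C^{2+\beta}$ for each $\beta<1$. In particular, $\theta_t(0,\cdot)$ is continuous on $(0,t_1)$.

### 2.2. The Exact Gradient and the FOTD Gradient

Let $F(w)=\theta(0,\cdot)$. For measurements $T_m\in\mathcal H$, the residual is $r=F(w)-T_m$ and the cost is $J(w)=\|r\|^2$. At $y=1$, put

$$S=u^4-T^4,\qquad h=4wT^3T',\qquad \tilde h=4wT^3.$$

For $f\in\mathcal H$, the exact and the frozen sensitivity problems are

$$v_t=(Dv)_{yy},\qquad (Dv)_y|_{y=0}=0,\qquad [(Dv)_y+hv]_{y=1}=f,\tag{3}$$

$$z_t=(Dz_y)_y,\qquad z_y|_{y=0}=0,\qquad [Dz_y+\tilde hz]_{y=1}=f,\tag{4}$$

with zero initial values. Since $D_y$ is bounded, both are well posed in $L^2(0,t_1;H^1)\cap H^1(0,t_1;(H^1)')$. This energy space embeds compactly into $L^2(0,t_1;C[0,1])$. Define $Af=v(0,\cdot)$, $Bf=z(0,\cdot)$ and

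$$g=2SA^*r,\qquad \tilde g=2SB^*r.\tag{5}$$

Integration by parts gives $\tilde g=-Sp(1,\cdot)$, where

$$p_t+(Dp_y)_y=0,\quad p(\cdot,t_1)=0,\quad Dp_y|_{y=0}=2r,\quad [Dp_y+\tilde hp]_{y=1}=0.\tag{6}$$

Thus $\tilde g$ is the FOTD gradient of [1, Equations (5) and (20)]. The function $g$ is obtained in the same way from the *exact adjoint*, in which the equation is $p_t+Dp_{yy}=0$ and $h$ replaces $\tilde h$.

We use the following consequence of [12, Theorem 2].

**Unique continuation.** Let $D$ be bounded above and below by positive constants and satisfy an estimate of the form (2). Suppose that $Z\in W^{2,1}_{2,\rm loc}$ satisfies $|Z_t\pm(DZ_y)_y|\le C(|Z|+|Z_y|)$ in a rectangle $I_1\times I_2$. If $Z$ vanishes in $I'\times I_2$ for a nonempty open interval $I'\subset I_1$, then $Z=0$.

**Lemma 1.**

*(i) We have $F(w_1)-F(w_2)=L_{w_1,w_2}(w_1-w_2)$ for bounded operators with $L_{w,w}=AS$. The operators $L$, $A$ and $B$ depend continuously in norm on the factors in $W$. In particular, $g$ is the gradient of $J$.*

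*(ii) The operator $A$ is injective and has dense range.*

*(iii) If $S>0$ at $w_2$ and $F(w_1)=F(w_2)$, then $w_1=w_2$.*

**Proof.** The difference $v=\theta_1-\theta_2$ solves (3) with $f=S_2(w_1-w_2)$, and with $D$ and $h$ replaced by

$$\bar D=\int_0^1k(\theta_2+\tau v)\,d\tau,\qquad \bar h=w_1\int_0^1(T^4)'(\theta_2+\tau v)\,d\tau\Big|_{y=1}.$$

The energy estimate and (2) show that $w\mapsto\theta$ is continuous into $C(\overline Q)$. If the factors converge, then $\bar D$ converges uniformly with bounded $\bar D_y$, and $\bar h$ converges boundedly in $\mathcal H$. If the inputs also converge weakly, then the solutions converge strongly in $L^2(0,t_1;C[0,1])$, by compactness and uniqueness. This implies convergence in operator norm. The same argument applies to (4), and (i) follows.

Suppose that $v(0,\cdot)=0$. Then $Z=\int_0^yv\,dy'$ solves $Z_t=(\bar DZ_y)_y$ with $Z=Z_y=0$ at $y=0$. Extend $Z$ by zero to $y<0$. Unique continuation gives $v=0$, hence $f=0$. This proves (iii) and, with $D$ in place of $\bar D$, the injectivity of $A$.

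If $A^*r=0$, then the exact adjoint has zero Cauchy data at $y=1$. Extension by zero and unique continuation give $p=0$, so $r=0$. □

### 2.3. Breakdown of the Line Search

We call $w_*\in W$ a *heating factor* if it is bounded away from $0$ and $M$, and $S>0$ on $[0,t_1]$.

A heating factor $w_*$ is a *breakdown point* if there are a smooth unit vector $f_*\in\mathcal H$ and $\rho>0$ with the following property. Let $w\ne w^\dagger$ be factors in $W$ within distance $\rho$ of $w_*$, such that $(w-w^\dagger)/\|w-w^\dagger\|$ is within distance $\rho$ of $f_*$. Then, for the exact data $T_m=F(w^\dagger)$, the gradients at $w$ satisfy

$$\langle g,\tilde g\rangle<0,\qquad J(w-\alpha\tilde g)>J(w)\quad\text{for all }\alpha>0\text{ with }w-\alpha\tilde g\in W.\tag{7}$$

One may take either the true factor $w^\dagger$ or the initial guess $w$ equal to $w_*$, with the other arbitrarily close. The first direction of [1, Algorithm 1] is $-\tilde g$, and its Wolfe rule requires a decrease of $J$. Under (7), that algorithm has no admissible first step.

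**Lemma 2.** *A heating factor is a breakdown point if $\langle SA^*r,SB^*r\rangle<0$ for some $r\in\mathcal H$.*

**Proof.** By Lemma 1(ii), we may assume that $r=ASf_*$ with $f_*$ smooth and $\|f_*\|=1$. Put $G=2SA^*r$ and $\tilde G=2SB^*r$.

If no $\rho$ works, then (7) fails along a sequence $w_n,w_n^\dagger\to w_*$ with $w_n-w_n^\dagger=\varepsilon_n(f_*+o(1))$ and $\varepsilon_n>0$. Lemma 1(i) gives

$$r_n=\varepsilon_n(r+o(1)),\qquad g_n=\varepsilon_n(G+o(1)),\qquad \tilde g_n=\varepsilon_n(\tilde G+o(1)).$$

The first inequality in (7) therefore holds for large $n$. Hence there are $\alpha_n>0$ such that $w_n'=w_n-\alpha_n\tilde g_n\in W$ and $J(w_n')\le J(w_n)$.

Since $W$ is bounded, a subsequence of $s_n=\alpha_n\varepsilon_n$ has a finite limit $s$. From $\|F(w_n')-F(w_n)\|\le2\|r_n\|$ we get $F(w_*-s\tilde G)=F(w_*)$. Thus $s=0$ by Lemma 1(iii). Consequently,

$$J(w_n')-J(w_n)\ge2\langle r_n,F(w_n')-F(w_n)\rangle=-s_n\varepsilon_n\big(\langle G,\tilde G\rangle+o(1)\big)>0,$$

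which is a contradiction. □

## 3. The FOTD Gradient for Non-Smooth Material Laws

The main step is to show that solutions of (3) and (4) can share a nonvanishing center trace only where $k$ is smooth. Duality then gives a residual with opposing gradients.

### 3.1. Test Functions

For a Schwartz function $r(t)=\int e^{-i\omega t}\hat r(\omega)\,d\omega$, let $\nu=\sqrt{i\omega}$ with $\operatorname{Re}\nu=\sqrt{|\omega|/2}$. For $y\ge0$, define

$$p^r(y,t)=\int e^{-i\omega t-\nu y}\,\frac{\hat r(\omega)}{\nu}\,d\omega=\int_0^\infty\frac{e^{-y^2/4\tau}}{\sqrt{\pi\tau}}\,r(t+\tau)\,d\tau.\tag{8}$$

Then $p^r_t+p^r_{yy}=0$ and $p^r_y(0,\cdot)=-r$. Put

$$\Lambda_r[H]=\int_{\mathbb R}\int_0^\infty Hp^r_{yy}\,dy\,dt-\int_{\mathbb R}rH(0,t)\,dt.$$

If $\hat r\in C_c^\infty(\mathbb R\setminus\{0\})$, then $p^r$ and its derivatives decrease rapidly and have vanishing moments in $t$. In that case $\Lambda_r$ annihilates polynomials.

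**Lemma 3.** *The integral $\int_0^\infty e^{i\omega y^2/2}\nu e^{-\nu y}dy$ equals a non-real constant $c$ for $\omega>0$, and $\bar c$ for $\omega<0$. Moreover, for each $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, there is an $r$ of the same kind such that*

$$\Lambda_r[\kappa(t+y^2/2)]=\int\kappa\psi\,dt\quad\text{for all bounded continuous }\kappa.\tag{9}$$

**Proof.** For $\omega>0$, rotate the contour to $y=e^{i\pi/4}\omega^{-1/2}x$ with $x>0$. The integrand decays exponentially in the intervening sector, so

$$c=i\int_0^\infty e^{-x^2/2-ix}dx,\qquad \operatorname{Im}c=\sqrt{\pi/(2e)}\ne0.$$

Conjugation gives the case $\omega<0$. Define $\hat r=\hat\psi/(c-1)$ for $\omega>0$ and $\hat r=\hat\psi/(\bar c-1)$ for $\omega<0$. By (8),

$$\int_0^\infty p^r_{yy}(y,t-y^2/2)\,dy-r(t)=\psi(t),$$

and (9) follows by a change of variable. □

### 3.2. A Common Center Trace Forces Smoothness

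**Lemma 4.** *Let $v$ and $z$ solve (3) and (4), possibly with different inputs. Suppose that $\theta_t(0,t)\ne0$ and $v(0,t)=z(0,t)\ne0$ on an open interval $I\subset(0,t_1)$. Then $k$ is $C^\infty$ on $\theta(0,I)$.*

**Proof.** Assume that $k\in C^{j,s}_{\rm loc}(\theta(0,I))$, where $0<s\le1$, and $s=1$ if $j=0$. This holds for $(j,s)=(0,1)$. Put $\kappa=k^{(j)}$ and $\delta=s^2/4$. We show that $\kappa$ has local Hölder order $s+\delta/2$. The iteration $s\mapsto s+s^2/8$ passes 1 after finitely many steps, at which point $j$ increases. The lemma then follows by induction.

All estimates below hold near $\{0\}\times I$, uniformly over compact subsets of $I$.

*Step 1: Time regularity.* Every $W^{2,1}_{2,\rm loc}$ solution of $P_t=DP_{yy}$ satisfies

$$\partial_t^iP\in C^{2+s/2}_{\rm loc}\qquad(0\le i\le j)\tag{10}$$

in the parabolic Hölder scale. For $i=0$ this is Schauder regularity. If (10) holds up to $i-1$, apply it to $U$. Then $\partial_t^l\theta=\partial_t^{l-1}U_{yy}$ lies in $C^{s/2}$ for $1\le l\le i$, and so does $\partial_t^lD$. Schauder estimates for time difference quotients now give (10) for $i$.

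Let $V$ denote either $v$ or $z_y$. In both cases $V=P_{yy}=P_t/D$ for such a solution $P$. For $V=v$, define $P$ by $P_y=\int_0^yv\,dy'$ and $P_t=Dv$. For $V=z_y$, define it by $P_y=z$ and $P_t=Dz_y$.

*Step 2: Expansion at the center.* Fix $t_0\in I$. Let $\theta_0,D_0,v_0,\mu$ be the values of $\theta,D,v,\theta_t$ at $(0,t_0)$, and put

$$d=y^2+|t-t_0|,\qquad \sigma=t-t_0+\frac{y^2}{2D_0}.$$

Call a function *regular* if it equals a polynomial plus $O(d^{1+s/4})$, with uniformly bounded degree and coefficients. Regular functions form an algebra containing $C^{2+s/2}$. Since $U$ is even and $\theta$ is a $C^{1,1}$ function of $U$,

$$\theta=\theta_0+\mu\sigma+O(d^{1+s/4}).\tag{11}$$

Thus $\theta-\theta_0=O(d)$, and every $C^{1,s}$ function of $\theta$ is regular. We claim that

$$H_V:=\partial_t^j\big((D-D_0)V\big)=\big(\kappa(\theta)-\kappa(\theta_0)\big)(\theta_t)^jV+\text{a regular function}.\tag{12}$$

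This is immediate for $j=0$. For $j\ge1$, the functions $1/D$ and $k^{(i)}(\theta)$ with $i<j$ are regular. Differentiate $\theta_t=U_t/D$ and $V=P_t/D$, and use (10). It follows that $\partial_t^i\theta$ is regular for $i\le j$, and that $\partial_t^iD$ and $\partial_t^iV$ are regular for $i<j$. The difference $\partial_t^jD-\kappa(\theta)(\theta_t)^j$ is also regular. Finally, $(D-D_0)\partial_t^jV$ is regular, because $D-D_0$ is regular and $O(d)$, while $\partial_t^jV\in C^{s/2}$. The Leibniz rule gives (12).

Modify $\kappa$ away from the temperatures under consideration so that it is bounded and continuous on $\mathbb R$. By (11) and (12), there are polynomials $\Pi_1,\Pi_2$ such that

$$H_v=\mu^jv_0\,\kappa(\theta_0+\mu\sigma)+\Pi_1+O(d^{s+\delta}),\qquad H_{z_y}=\Pi_2+O(d^s).\tag{13}$$

*Step 3: Comparison of the traces.* Rescale $y$ by $\sqrt{D_0}$. This changes only constant factors, which are bounded above and below, so we may take $D_0=1$. In distributions,

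$$(\partial_t-\partial_y^2)\partial_t^jv=\partial_y^2H_v,\qquad(\partial_t-\partial_y^2)\partial_t^jz=\partial_yH_{z_y}.\tag{14}$$

Let $\psi$ be an even function generating a dyadic Littlewood–Paley decomposition. Take $r$ from Lemma 3 and put $r_\tau(t)=\tau^{-1}r((t-t_0)/\tau)$.

Test (14) with $\zeta\,p^{r_\tau}(|y|,t)$, where $\zeta$ is an even cutoff equal to 1 near $(0,t_0)$. The second $y$-derivative of this function contains a Dirac mass at $y=0$. The test is justified by mollification, since $\partial_t^jv$, $\partial_t^jz$ and $H_V$ are continuous. Terms containing derivatives of $\zeta$ are $O(\tau^N)$ for every $N$. Therefore

$$
\begin{aligned}
\int r_\tau\,(\zeta\partial_t^jv)(0,t)\,dt&=\Lambda_{r_\tau}[\zeta H_v]+O(\tau^N),\\
\int r_\tau\,(\zeta\partial_t^jz)(0,t)\,dt&=-\iint_{y>0}\zeta H_{z_y}\,p_y^{r_\tau}\,dy\,dt+O(\tau^N).
\end{aligned}
$$

The left-hand sides are equal, and polynomials contribute nothing to the right-hand sides. By scaling, a remainder $O(d^\beta)$ contributes $O(\tau^\beta)$ to the first line and $O(\tau^{\beta+1/2})$ to the second. Since $\mu^jv_0\ne0$ and $\delta<1/2$, Equations (9) and (13) give

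$$\Big|\int\kappa(\theta_0+\mu\tau x)\,\psi(x)\,dx\Big|\le C\tau^{s+\delta}$$

for small $\tau$, locally uniformly in $\theta_0\in\theta(0,I)$.

A bounded function whose Littlewood–Paley coefficients are locally uniformly $O(\tau^\beta)$ on an open interval is locally Hölder there of every order below $\beta$ (see, e.g., [13]). Hence $\kappa$ has order $s+\delta/2$. □

### 3.3. Breakdown of the Algorithm

**Theorem 1.** *Let $w_*$ be a heating factor, and suppose that $\theta_t(0,t_*)\ne0$ for some $t_*\in(0,t_1)$. If $k$ is not $C^\infty$ in any neighborhood of $\theta(0,t_*)$, then $w_*$ is a breakdown point. Moreover, over nonzero residuals at $w_*$, the ratio $\|\tilde g\|/\|g\|$ has infimum $0$ and supremum $\infty$.*

**Proof.** Equations (3) and (4) are in divergence form with bounded coefficients. Their solutions therefore satisfy the local boundedness, Hölder and Harnack estimates of [14]. In particular, there are $\varphi_A,\varphi_B\in\mathcal H$ such that

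$$(Af)(t_*)=\langle\varphi_A,f\rangle,\qquad (Bf)(t_*)=\langle\varphi_B,f\rangle.$$

Both functions vanish after $t_*$. If $f\ge0$, the solutions are nonnegative. By the Harnack inequality, they are positive at $(0,t_*)$ unless $f=0$ on $(0,t_*)$. Thus $\varphi_A,\varphi_B>0$ almost everywhere on $(0,t_*)$.

Let $\Gamma$ be the closure of $\{(A^*r,B^*r):r\in\mathcal H\}$ in $\mathcal H\times\mathcal H$. If $(f_1,f_2)\perp\Gamma$, then $Af_1=B(-f_2)$. If this common trace were nonzero at $t_*$, Lemma 4 would make $k$ smooth near $\theta(0,t_*)$. Hence $\langle\varphi_A,f_1\rangle=\langle\varphi_B,f_2\rangle=0$. It follows that

$$(\varphi_A,0)\in\Gamma,\qquad(0,\varphi_B)\in\Gamma.$$

This proves the assertion about the ratio. It also gives $(\varphi_A,-\varphi_B)\in\Gamma$. Since $\langle S\varphi_A,-S\varphi_B\rangle<0$, Lemma 2 applies. □

No lower bound on the variation of $k$ is required. In particular, the theorem covers every positive piecewise linear or spline interpolation of tabulated diffusivities, once the center crosses, at a nonzero rate, a knot where some derivative jumps.

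## 4. A Relative Error Bound for Gevrey Coefficients

For $R>0$ and $\varphi(t)=\int e^{i\omega t}dm(\omega)$, with $m$ a complex measure, put

$$\|\varphi\|_R=\int e^{R\sqrt{|\omega|/2}}\,d|m|(\omega).$$

The functions of finite norm are Gevrey of order 2. They form a Banach algebra $\mathcal G_R$, because the weight is submultiplicative. We call $R$ the radius. The operator $\partial_t$ is bounded from $\mathcal G_R$ to $\mathcal G_{R'}$ for $R'<R$.

Introduce the thermal depth and the coefficient $a$ by

$$x=X(y,t)=\int_0^yD(y',t)^{-1/2}dy',\qquad a(X(y,t),t)=\sqrt{D(y,t)}.$$

Let $\ell=\max_tX(1,t)$, and define

$$\eta_R=\inf\|a-1\|_{C^3([-\ell,\ell];\,\mathcal G_R)}.\tag{15}$$

The infimum is over real extensions of $a$ to $[-\ell,\ell]\times\mathbb R$ that are even in $x$.

**Lemma 5.** *Let $R>1$ and $\eta=\eta_R+\|h-\tilde h\|_\infty$. If $\eta$ is small enough, there is an operator $N$ on $\mathcal H$ such that $A=BN$ and $\|N-I\|\le C\eta$. The constants depend only on $R$, $t_1$ and bounds for $h,\tilde h$.*

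**Proof.** If $\eta=0$, then $A=B$. Otherwise, choose an extension in (15) of norm at most $2\eta$. Fix $1<R_2<R_1<R$. For small $\eta$ we have $\ell\le R_2$.

Let $Y(x,t)=\int_0^xa\,dx'$, which is the inverse of $X$. In the variables $(x,t)$, Equations (3) and (4) become

$$v_t=v_{xx}+\frac{3a_x+Y_t}{a}v_x+\frac{2a_{xx}}av,\qquad z_t=z_{xx}+\frac{a_x+Y_t}az_x.$$

Put $b_1=\frac12\int_0^x(3a_x+Y_t)/a$ and $b_2=\frac12\int_0^x(a_x+Y_t)/a$. Then $V=e^{b_1}v$ and $Z=e^{b_2}z$ satisfy $V_t=V_{xx}+q_1V$ and $Z_t=Z_{xx}+q_2Z$, where

$$q_1=\frac{2a_{xx}}a+b_{1,t}-b_{1,xx}-b_{1,x}^2,\qquad q_2=b_{2,t}-b_{2,xx}-b_{2,x}^2.$$

Both potentials are even and are $O(\eta)$ in $C^1([-\ell,\ell];\mathcal G_{R_1})$.

Following Colton [7], for a given $V$ we seek

$$Z(x,t)=V(x,t)+\int_{-x}^xK(x,x',t)V(x',t)\,dx'.\tag{16}$$

Write $\xi=(x+x')/2$, $\zeta=(x-x')/2$ and $\Pi=q_1(x',t)-q_2(x,t)$. Two integrations by parts show that (16) solves the equation for $Z$ if

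$$K_{\xi\zeta}=K_t+\Pi K,\qquad K|_{\xi=0}=0,\qquad K|_{\zeta=0}=\frac12\int_0^\xi(q_1-q_2)\,dx.\tag{17}$$

Let $E(\rho)$ be the Fourier multiplier in $t$ with symbol

$$\sum_{n\ge0}\frac{(i\omega\rho)^n}{(n!)^2}=I_0(2\sqrt{i\omega\rho}).$$

It satisfies $E(0)=I$ and $(\rho E')'=\partial_tE$. Hence (17) follows from

$$
\begin{aligned}
K(\xi,\zeta)={}&\frac12\int_0^\xi E\big((\xi-\xi')\zeta\big)(q_1-q_2)(\xi')\,d\xi'\\
&+\int_0^\xi\!\!\int_0^\zeta E\big((\xi-\xi')(\zeta-\zeta')\big)(\Pi K)(\xi',\zeta')\,d\zeta'\,d\xi'.
\end{aligned}\tag{18}
$$

The Bessel bound $|I_0(z)|\le e^{|\operatorname{Re}z|}$ gives

$$|I_0(2\sqrt{i\omega\xi\zeta})|\le e^{\sqrt{2|\omega|\xi\zeta}}\le e^{(\xi+\zeta)\sqrt{|\omega|/2}}.\tag{19}$$

Thus $E(\xi\zeta)$ loses at most $\xi+\zeta$ in radius. For small $\eta$, Equation (18) is a contraction on the triangle $\xi,\zeta\ge0$, $\xi+\zeta\le\ell$, in the norm $\sup\|K(\xi,\zeta)\|_{R_1-\xi-\zeta}$. Its solution has norm $O(\eta)$.

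The $m$-th $\rho$-derivative of the symbol obeys (19) with an extra factor $|\omega|^m$. The margin $R_1-R_2$ absorbs such factors. Differentiating (18) therefore shows that $K$ and its derivatives up to order two are continuous and $O(\eta)$.

Now take an input $f$ for which the flux $f-hv(1,\cdot)$ belongs to $C_c^\infty(0,t_1)$. Such inputs are dense, because the map from fluxes to inputs is continuous and onto. The solution $v$ is then classical. Define $z=e^{-b_2}Z$ by (16). It solves (4) with some input $Nf$, and $z(0,\cdot)=v(0,\cdot)$. At $y=1$,

$$f=av_x+2a_xv+hv,\qquad Nf=az_x+\tilde hz,$$

and (16) gives $|z-v|+|z_x-v_x|\le C\eta(|v_x|+\sup_y|v|)$. Hence

$$|Nf-f|\le C\eta\big(|f|+\sup_y|v|\big).$$

The energy estimate yields $\|Nf-f\|\le C\eta\|f\|$, and $N$ extends to $\mathcal H$ by density. □

**Theorem 2.** *Let $w$ be a heating factor and let $R>1$. There are $C,\eta_0>0$, depending only on $R$, $t_1$ and bounds for $h$, $\tilde h$ and $\max S/\min S$, with the following property. If $\eta=\eta_R+\|h-\tilde h\|_\infty\le\eta_0$, then every residual satisfies*

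$$\|\tilde g-g\|\le C\eta\,\|g\|.\tag{20}$$

*In particular, $-\tilde g$ is a descent direction whenever $r\ne0$.*

**Proof.** By Lemma 5, $A^*r-B^*r=(N^*-I)B^*r$. Hence $\|g-\tilde g\|\le C\eta\|\tilde g\|$, which gives (20) for small $\eta_0$. If $r\ne0$, then $g\ne0$ by Lemma 1(ii), and so $\langle g,\tilde g\rangle>0$. □

## 5. An Example and the Sharp Threshold

### 5.1. A Rippled Material Law

Fix $\gamma>0$, and consider

$$k_\lambda(\theta)=1+\varepsilon\cos\lambda\theta,\qquad\varepsilon=e^{-\gamma\sqrt{\lambda/2}},\qquad\lambda\to\infty.\tag{21}$$

For $k=1$, the heating ramp $\sigma=t+y^2/2$ solves the heat equation with unit surface flux. It persists under the perturbation (21).

**Lemma 6.** *For large $\lambda$, the equation $\theta_t=(k_\lambda(\theta)\theta_y)_y$ has a real smooth even solution $\theta_\lambda=\sigma+\phi$ on $[-1,1]\times\mathbb R$ such that $\lambda|\phi|+|\phi_y|\to0$ uniformly. For this solution, $\eta_R\to0$ whenever $0<R<\gamma$.*

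The proof is given in Appendix A.

Take $T(\theta)=1+\theta$ on $[-\tfrac12,t_1+2]$, $u=t_1+3$, $M=1$ and $\theta_{\rm in}=\theta_\lambda(\cdot,0)$. Define $w_\lambda$ by the boundary condition in (1). For large $\lambda$ it is a smooth heating factor, and $h=\tilde h$.

The functions $w_\lambda$, $h$ and $S$ converge uniformly, while $D\to1$ and $D_y\to0$. The argument of Lemma 1 shows that $A$ and $B$ converge in norm to the same injective operator $A_\infty$.

### 5.2. Comparison of the Two Gradients

Let $\mathcal C$ be the space of real $\chi\in C_c^\infty(0,t_1)$ such that $|\hat\chi(\omega)|\le Ce^{-b|\omega|^{2/3}}$ for some $b,C>0$. It is dense in $\mathcal H$, since compactly supported Gevrey mollifiers of order $3/2$ exist.

**Lemma 7.** *Let $0<\gamma<1$ and $\chi\in\mathcal C$. With $c$ from Lemma 3, put*

$$r_\lambda[\chi]=\operatorname{Re}\frac{2\chi(t)e^{-i\lambda t}}{\varepsilon(c-1)}.$$

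*Then $A^*r_\lambda[\chi]\to A_\infty^*\chi$ and $B^*r_\lambda[\chi]\to0$ in $\mathcal H$.*

**Proof.** Let $r=\chi e^{-i\lambda t}$ and $p=p^r$. Then $p(\cdot,t_1)=0$ and $\hat r(\omega)=\hat\chi(\omega-\lambda)$. Since $\sqrt\lambda\le\sqrt{|\omega|}+\sqrt{|\omega-\lambda|}$ and $\gamma<1$, Equation (8) gives

$$|p(1,t)|+|p_y(1,t)|\le Ce^{-\sqrt{\lambda/2}}=o(\varepsilon).\tag{22}$$

Put $\nu_1=\sqrt{i\lambda}$. Apply the mean value theorem to the multipliers in (8) on $|\omega-\lambda|\le\lambda/2$, and use the decay of $\hat\chi$ elsewhere. Uniformly in $Q$,

$$p_y=-re^{-\nu_1y}+O(\lambda^{-1}),\qquad p_{yy}=r\nu_1e^{-\nu_1y}+O(\lambda^{-1/2}).\tag{23}$$

All estimates below are uniform over real inputs with $\|f\|\le1$. Testing (3) and (4) with $p$ and using (22), we obtain

$$\int r\,Af\,dt=\iint_Q(D-1)v\,p_{yy}-\int r\,[(D-1)v](0,t)\,dt+o(\varepsilon),\tag{24}$$

$$\int r\,Bf\,dt=-\iint_Q(D-1)z_y\,p_y+o(\varepsilon).\tag{25}$$

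By (23), $\|p_y\|_{L^2(Q)}\to0$. Thus (25) is $o(\varepsilon)$.

In (24), Lemma 6 gives $D-1=\varepsilon\cos\lambda\sigma+o(\varepsilon)$. The energy estimate gives $\|v(y,\cdot)-Af\|\le C\sqrt y$, so (23) allows $v$ to be replaced by $Af$ with error $o(\varepsilon)$. Write the cosine as a sum of two exponentials and use Lemma 3. This yields

$$\int r\,Af\,dt=\frac\varepsilon2(c-1)\int\chi\,Af\,dt+\varepsilon c_\lambda\int\chi e^{-2i\lambda t}Af\,dt+o(\varepsilon),$$

with bounded constants $c_\lambda$.

The traces $Af$ lie in a compact subset of $\mathcal H$ independent of $\lambda$. The last integral therefore tends to zero uniformly, by the Riemann–Lebesgue lemma. Divide by $\varepsilon(c-1)/2$, take real parts, and take the supremum over $f$. □

**Theorem 3.** *Consider the laws (21) at the heating factors $w_\lambda$.*

*(i) If $\gamma>1$, then $\sup_{r\ne0}\|\tilde g-g\|/\|g\|\to0$ as $\lambda\to\infty$.*

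*(ii) If $0<\gamma<1$, then for any $G,\tilde G\in\mathcal H$ there are residuals for which $g\to G$ and $\tilde g\to\tilde G$. In particular, the infimum of the cosine between $g$ and $\tilde g$ tends to $-1$, and $w_\lambda$ is a breakdown point for all large $\lambda$.*

*Consequently, both conclusions of Theorem 2 are false for every $0<R<1$.*

**Proof.** For (i), choose $1<R<\gamma$ and combine Lemma 6 with Theorem 2.

For (ii), take $\chi_1,\chi_2\in\mathcal C$ and $r=\chi_2+r_\lambda[\chi_1-\chi_2]$. Lemma 7 gives

$$(A^*r,B^*r)\to(A_\infty^*\chi_1,\,A_\infty^*\chi_2).$$

These limits are dense in $\mathcal H\times\mathcal H$, because $A_\infty$ is injective. Since $S$ converges uniformly to a positive function, a diagonal argument gives the first assertion. The others follow from the choice $\tilde G=-G\ne0$ and Lemma 2.

Finally, if $R<1$, choose $R<\gamma<1$. Then $\eta_R\to0$ and $h=\tilde h$, while (ii) holds. □

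The laws in (ii) are entire. They tend to 1 in every $C^m$ norm and in every Gevrey norm of order greater than 2. Closeness to a constant law in any of these norms is therefore insufficient for descent.

## 6. Conclusions

This paper has examined how far the FOTD gradient of [1] can replace the true gradient at a heating factor. The main results are the following.

1. If the center crosses a non-smooth point of a Lipschitz diffusivity law at a nonzero rate, the line search can fail at its first step. This occurs with exact data, arbitrarily close to the solution, and for an open set of error directions.

2. The relative gradient error is uniformly small if the diffusivity field is close to 1 in the norm (15) with $R>1$, and $h-\tilde h$ is small.

3. The radius 1 cannot be lowered. On the ramp of Section 5, the critical amplitude of a ripple of wavenumber $\lambda$ is $\exp(-(1+o(1))\sqrt{\lambda/2})$, in the sense of Theorem 3.

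The results concern the undiscretized problem. They make no claim about the particular computations in [1] or about iterations without a line search, and the borderline $R=1$ remains open. The obstruction is removed by using $p_t+Dp_{yy}=0$ and the coefficient $h$ in (6), which still requires only one linear solve.

## Appendix A. Proof of Lemma 6

**Proof.** The equation for $\phi$ is

$$\phi_t=(\phi+H)_{yy},\qquad H=\frac\varepsilon\lambda\sin\lambda(\sigma+\phi).\tag{A1}$$

Let $\Omega\subset\mathbb C$ be the open rhombus with vertices $\pm2$ and $\pm i/\lambda$. Fix $R<\gamma'<\gamma$, and put $b=\gamma'\sqrt{\lambda/2}$ and $\delta=\varepsilon e^b$. Then $\delta$ decays faster than every power of $\lambda$.

We work in the Banach algebra of series $\phi=\sum_{n\in\mathbb Z}\phi_n(y)e^{in\lambda t}$, with even holomorphic coefficients and norm

$$\|\phi\|_*=\sum_ne^{|n|b}\sup_\Omega|\phi_n|.$$

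We have $\|e^{\pm i\lambda\sigma}\|_*\le e^{b+2}$. On the ball $\|\phi\|_*\le1/\lambda$, it follows that $\|H\|_*\le C\delta/\lambda$, and that $\phi\mapsto H$ has Lipschitz constant at most $C\delta$.

With $\nu_n=\sqrt{in\lambda}$, Equation (A1) holds if

$$\phi_n(y)=-H_n(y)+\frac{\nu_n}2\left(\int_{-2}^ye^{-\nu_n(y-y')}H_n(y')\,dy'+\int_y^2e^{-\nu_n(y'-y)}H_n(y')\,dy'\right).\tag{A2}$$

The integrals are taken along segments. For large $\lambda$, these make an angle of at most $\pi/12$ with the real axis. Each exponential is then bounded by $e^{-|\nu_n||y-y'|/2}$, so the right-hand side is bounded by $3\sup_\Omega|H_n|$.

Thus (A2) is a contraction, and its fixed point satisfies $\|\phi\|_*\le C\delta/\lambda$. As the limit of the iterates starting from zero, it is independent of $\gamma'$ and real for real arguments. The rhombus contains the discs of radius $1/(5\lambda)$ centered on $[-3/2,3/2]$. Cauchy's estimate therefore gives $\lambda|\phi|+|\phi_y|\le C\delta$ on $[-1,1]\times\mathbb R$.

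On $\Omega\times\{|\operatorname{Im}t|<b/\lambda\}$, the functions $D-1$ and $X-y$ are holomorphic and $O(\delta)$. Since $\lambda\delta\to0$, Rouché's theorem gives a holomorphic inverse $y=Y(x,t)$ for $x$ within distance $1/(10\lambda)$ of $[-3/2,3/2]$. Hence $a-1$ is holomorphic and $O(\delta)$ there, even in $x$, and $2\pi/\lambda$-periodic in $t$.

By Cauchy's estimates, for $j\le3$ and real $|x|\le3/2$, the $n$-th Fourier coefficient of $\partial_x^j(a-1)$ is $O(\delta\lambda^3e^{-|n|b})$. Since $\ell<3/2$ for large $\lambda$,

$$\eta_R\le C\delta\lambda^3\sum_ne^{-(\gamma'|n|-R\sqrt{|n|})\sqrt{\lambda/2}}\le C\delta\lambda^3\to0.\qquad\square$$
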